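# Iteration lower bounds for the ECM algorithm in semiparametric mixtures of experts with a small scale floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh, Lachos and Seo (2026) fit a mixture of experts with nonparametric Gaussian scale mixture errors by an ECM algorithm and prove that it is monotone. We study how far this guarantee can be strengthened when the fitted scales are bounded below by $n^{-a}$. We assume bounded covariates with a bounded density, distinct expert slopes, distinct gating slopes, compactly supported true scale distributions, and a start that nearly matches the truth in parameters and likelihood. For any number of experts and $a>1/3$, moving the regression coefficients by order $n^{-1/2}$ takes at least $n^{(3\min(a,1/2)-1)/2-o(1)}$ iterations. With a fixed stopping tolerance, the algorithm therefore returns its initial coefficients up to $o_P(n^{-1/2})$. For one expert and $a<1/2$, the exponent is exact. For $1/2<a<1$, regions that the algorithm never leaves are asymptotically dense at the $n^{-1/2}$ scale. In the one-sample location model, with $a>1/2$ or no floor, all iterates stay within $o_P(n^{-1/2})$ of any root-$n$ consistent start.

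## 1 Introduction

A mixture of experts (MoE) combines several regressions with weights that depend on the covariates (Jacobs et al., 1991). Oh, Lachos and Seo (2026) give each expert its own unknown Gaussian scale mixture as error law, building on Xiang et al. (2016) and Seo et al. (2017). Their expectation–conditional maximization (ECM) algorithm alternates a nonparametric maximum likelihood estimator (NPMLE) of each scale distribution with a weighted least squares step.

Their consistency theorem concerns a global maximizer over scales above a fixed floor. Their algorithm is stated over all positive scales, and their Proposition 1 shows that it never lowers the likelihood. They leave its convergence behavior for future work. Since the true floor is unknown, it is natural to take the floor small or omit it. We ask whether the algorithm then improves on its initial value.

The answer changes at the floors $n^{-1/3}$ and $n^{-1/2}$. The NPMLE responds to chance clusters of residuals near zero by putting a little mass on small scales. This barely changes the fitted density. However, least squares weights are inverse variances, so the same mass holds the regression surface in place.

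Under Assumptions (B1)–(B3), and from the warm starts defined in Section 3, we obtain the following iteration counts.

| Floor $n^{-a}$ | Needed to move the coefficients by order $n^{-1/2}$ | Sufficient for efficiency (one expert) |
|---|---|---|
| $0<a\le 1/3$ | | $n^{o(1)}$ |
| $1/3<a<1/2$ | $n^{(3a-1)/2-o(1)}$ | $n^{(3a-1)/2+o(1)}$ |
| $a\ge 1/2$ | at least $n^{1/4-o(1)}$ | |

For $1/2<a<1$, there are warm starts near every point of the root-$n$ neighborhood from which no number of iterations suffices. In the one-sample location model this holds for every root-$n$ consistent start, when $a>1/2$ or there is no floor. Started at the sample mean, the algorithm then reproduces the sample mean to first order, however inefficient it is.

Section 2 describes the algorithm and earlier work. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

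## 2 Literature Review

### 2.1 Semiparametric mixture of experts

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, $\phi=\phi_1$ and $f_G=\int\phi_\sigma\,dG(\sigma)$. With covariate vector $X=(1,U^\top)^\top\in\mathbb R^{p+1}$, the model is
$$
p_\theta(y\mid x)=\sum_{k=1}^K\pi_k(x;\alpha)f_{G_k}(y-x^\top\beta_k),\qquad
\pi_k(x;\alpha)=\frac{e^{x^\top\alpha_k}}{\sum_je^{x^\top\alpha_j}},\tag{1}
$$
where $\alpha_K=0$ and $\theta=(\alpha,\beta,G)$. We observe $n$ independent pairs $(y_i,x_i)$ under $\theta_0$, with $K$ and $p$ fixed. Write $\mathcal L(\theta)=\sum_i\log p_\theta(y_i\mid x_i)$ and
$$
w_G(r)=\frac{\int\sigma^{-2}\phi_\sigma(r)\,dG(\sigma)}{f_G(r)}=-\frac{f_G'(r)}{rf_G(r)}.
$$
Since $\log f_G$ is convex in $r^2$, the weight $w_G$ is nonincreasing in $|r|$, and
$$\log f_G(r')\ge\log f_G(r)-\tfrac12w_G(r)(r'^2-r^2).$$
This is the classical basis of reweighted least squares (Dempster et al., 1980).

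### 2.2 Expectation–conditional maximization algorithm

Fix a floor $\ell$. At $\theta^{(t)}$, compute $r_{ik}=y_i-x_i^\top\beta_k^{(t)}$, the posterior membership probabilities $z_{ik}$, and $n_k=\sum_iz_{ik}$. The updates of Oh, Lachos and Seo are as follows.

**CM-step 1.** Let $G_k^{(t+1)}$ maximize $\sum_iz_{ik}\log f_G(r_{ik})$ over distributions on $[\ell,\infty)$. Writing $f_k,w_k$ for its density and weight function, the first-order condition (Lindsay, 1995) is
$$
\sum_iz_{ik}\frac{\phi_\sigma(r_{ik})}{f_k(r_{ik})}\le n_k\quad(\sigma\ge\ell),\qquad\text{with equality on the support.}\tag{2}
$$

**CM-step 2.** Let $\alpha^{(t+1)}$ maximize the concave function $\sum_{i,k}z_{ik}\log\pi_k(x_i;\alpha)$.

**CM-step 3.** Set $\beta_k^{(t+1)}=\beta_k^{(t)}+\Delta_k$, where
$$
\Delta_k=H_k^{-1}S_k,\qquad H_k=\sum_iz_{ik}w_k(r_{ik})x_ix_i^\top,\qquad S_k=\sum_iz_{ik}w_k(r_{ik})r_{ik}x_i.\tag{3}
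$$

The algorithm stops when $\mathcal L$ increases by less than a tolerance $\delta_n$, or at an iteration cap. Statements about all $t$ refer to the unstopped sequence. With no floor, CM-step 1 ranges over $(0,\infty)$, and the algorithm halts if a residual is exactly zero.

For $0\le\lambda\le1$, let $\theta_{t,\lambda}$ consist of $(1-\lambda)(\alpha^{(t)},\beta^{(t)})+\lambda(\alpha^{(t+1)},\beta^{(t+1)})$ and $G^{(t+1)}$. The EM inequality, concavity in CM-step 2 and the quadratic minorant above give
$$
\mathcal L(\theta_{t,\lambda})\ge\mathcal L(\theta^{(t)})+(\lambda-\lambda^2/2)\sum_k\Delta_k^\top H_k\Delta_k.\tag{4}
$$
We call the points $\theta_{t,\lambda}$ the *path* of the algorithm.

### 2.3 Earlier work on convergence

The closest observation is due to Martin and Han (2016). They showed numerically that the profile likelihood of a location parameter under Gaussian scale mixture errors has several local modes. Biernacki and Chrétien (2003) analyzed the attraction of EM to degenerate solutions in finite Gaussian mixtures. The obstruction studied here arises even when a floor keeps the likelihood bounded.

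Under local regularity conditions, EM and alternating maximization converge geometrically from a good start (Balakrishnan et al., 2017; Andresen and Spokoiny, 2015). Polynomially slow EM is known for overspecified mixtures with singular information (Dwivedi et al., 2020). In our setting the number of experts is correct, and the slowdown occurs already for one expert.

We borrow several ideas. Spiking at the mode is familiar for the NPMLE of a decreasing density (Woodroofe and Sun, 1993). The use of many nearly independent mixture scores goes back to Hartigan (1985). Confinement by ascent along segments is the capture argument for majorization algorithms (Jacobson and Fessler, 2007). Lemma 1 follows the entropy method of Wong and Shen (1995) and Ghosal and van der Vaart (2001).

## 3 Main Results

**Assumptions.**

- **(B1)** If $p\ge1$, then $U$ is bounded and has a bounded Lebesgue density.
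- **(B2)** If $K\ge2$, then $p\ge1$, the slope parts of $\beta_{01},\dots,\beta_{0K}$ are pairwise distinct, and so are those of $\alpha_{01},\dots,\alpha_{0K}$.
- **(B3)** Each $G_{0k}$ has compact support in $(0,\infty)$.

Assumption (B3) covers normal and contaminated normal errors. Unless stated otherwise, $\ell=n^{-a}$ with $a>0$ fixed.

A possibly data-dependent start is *warm* if $(\alpha^{(0)},\beta^{(0)})$ is consistent, each $G_k^{(0)}$ is supported on $[\ell,\infty)$, and, for some constant $C$,
$$\mathcal L(\theta^{(0)})\ge\mathcal L(\theta_0)-\log^Cn$$
with probability tending to one.

The Hessian of $\log p_{(\alpha,\beta,G_0)}$ in $(\alpha,\beta)$ is bounded below, and the score has finite variance. Hence, with $\rho=\|(\alpha,\beta)-(\alpha_0,\beta_0)\|$,
$$
\mathcal L(\alpha,\beta,G_0)\ge\mathcal L(\theta_0)-O_P(1)(\sqrt n\rho+n\rho^2).\tag{5}
$$
So any root-$n$ consistent estimator paired with $G_0$ is warm. For $K=1$ the later iterates do not depend on $G^{(0)}$, so every root-$n$ consistent $\beta^{(0)}$ is covered.

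### 3.1 The number of iterations

Put
$$
\bar a=\min(a,1/2),\qquad \kappa_n=\max\{1,\,n^{(3\bar a-1)/2}\}.
$$

**Theorem 1.** *Assume (B1)–(B3), $a>1/3$ and a warm start. For every $\epsilon>0$, with probability tending to one,*
$$
\sqrt n\,\|\beta^{(T)}-\beta^{(0)}\|\le n^{\epsilon}\sqrt{T/\kappa_n}\qquad\text{for all }T\ge0.
$$
*Suppose also that, for some $c>0$, either $\delta_n\ge n^c/\kappa_n$ or the iteration cap is at most $n^{-c}\kappa_n$. Then the algorithm returns $\beta^{(0)}+o_P(n^{-1/2})$. This includes every fixed tolerance and every fixed cap.*

*Proof.* See Appendix B. ∎

The next result shows that the threshold $1/3$ and the exponent $(3a-1)/2$ cannot be improved. For $K=1$, let $f_0=f_{G_0}$, $\psi_0=-f_0'/f_0$ and $\mathcal I=E(XX^\top)\int\psi_0^2f_0$. Define
$$
\tilde\beta=\beta_0+(n\mathcal I)^{-1}\sum_ix_i\psi_0(y_i-x_i^\top\beta_0).
$$
An estimator equal to $\tilde\beta+o_P(n^{-1/2})$ is efficient, with limit law $N(0,\mathcal I^{-1})$.

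**Theorem 2.** *Assume (B1), (B3), $K=1$, $0<a<1/2$ and a warm start. For every $\epsilon>0$,*
$$
\sup_{T\ge n^\epsilon\kappa_n}\sqrt n\,\|\beta^{(T)}-\tilde\beta\|=o_P(1).
$$
*Without an iteration cap, the algorithm returns $\tilde\beta+o_P(n^{-1/2})$ if $0<\delta_n\le n^{-\epsilon}/\kappa_n$. When $a<1/3$, any positive $\delta_n\to0$ suffices.*

*Proof.* See Appendix C. ∎

### 3.2 Permanent confinement

Below the floor $n^{-1/2}$, no iteration bound of the kind in Theorem 2 holds in general.

**Theorem 3.** *Assume (B1)–(B3) and $1/2<a<1$, and let $\epsilon>0$. With probability tending to one, the following holds for all $b_1,\dots,b_K$ with $\|b_k-\beta_{0k}\|\le n^{-1/2}\log n$. There is a local maximizer $\theta^*$ of $\mathcal L$, which is a warm start, such that every run started in a neighborhood of $\theta^*$ satisfies*
$$
\sup_{t\ge0}\max_k\|\beta_k^{(t)}-b_k\|\le n^{\epsilon-a}.
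$$

*Proof.* See Appendix D. ∎

In the location model, confinement holds simultaneously for all nearby starts, and it covers the algorithm without a floor.

**Theorem 4.** *Assume (B3), $K=1$ and $p=0$. Let $a>1/2$, or let there be no floor and put $a=\infty$. For every $\epsilon>0$, with probability tending to one, every start with $|\beta^{(0)}-\beta_0|\le n^{-1/2}\log n$ satisfies*
$$
\sup_{t\ge0}|\beta^{(t)}-\beta^{(0)}|\le n^{\epsilon-\min(a,5/8)}.
$$

*Proof.* See Appendix E. ∎

**Example.** Take $K=1$, errors $0.8N(0,1)+0.2N(0,\sigma^2)$, and the least squares start. For $a>1/3$ and a fixed tolerance, the output has the limit law of least squares. In the setting of Theorem 4, this remains true after any number of iterations. The error variance is $0.8+0.2\sigma^2$, while
$$\int\psi_0^2f_0\ge\Big(\int|f_0'|\Big)^2\ge4\{0.8\phi(0)\}^2.$$
The asymptotic efficiency of the output therefore tends to zero as $\sigma\to\infty$. With $a<1/3$ and $\delta_n\to0$, the same algorithm from the same start has efficiency one for every fixed $\sigma$.

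## 4 Discussion

The scale floor determines whether the ECM algorithm can improve a root-$n$ consistent start. The results do not conflict with monotonicity. In fact, monotonicity is what confines the iterates in Theorems 3 and 4. For one expert, Theorem 2 supports a floor $n^{-a}$ with $a<1/3$, which needs no knowledge of the true smallest scale.

Some cases remain open. The matching upper bound is proved only for one expert, and permanent confinement from every nearby start only for the location model. At $a=1/2$ we have only the lower bound. Assumption (B3) excludes Student and Laplace errors. Finally, we analyze the single weighted least squares update displayed by Oh, Lachos and Seo. A variant that repeats that update before refitting $G$ is not analyzed.

## References

Andresen, A. and Spokoiny, V. (2015). Two convergence results for an alternation maximization procedure. arXiv:1501.01525.

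Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45, 77–120.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

Biernacki, C. and Chrétien, S. (2003). Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM. *Statist. Probab. Lett.* 61, 373–382.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. A* 183, 405–435.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1980). Iteratively reweighted least squares for linear regression when errors are normal/independent distributed. *Multivariate Analysis V*, 35–57.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48, 3161–3182.

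Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Neyman and Kiefer* II, 807–810.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3, 79–87.

Jacobson, M. W. and Fessler, J. A. (2007). An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Trans. Image Process.* 16, 2411–2422.

Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications*. IMS.

Martin, R. and Han, Z. (2016). A semiparametric scale-mixture regression model and predictive recursion maximum likelihood. *Comput. Statist. Data Anal.* 94, 75–85.

Oh, S., Lachos, V. H. and Seo, B. (2026). Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.

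Seo, B., Noh, J., Lee, T. and Yoon, Y. J. (2017). Adaptive robust regression with continuous Gaussian scale mixture errors. *J. Korean Statist. Soc.* 46, 113–125.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* 3, 501–515.

Xiang, S., Yao, W. and Seo, B. (2016). Semiparametric mixture: continuous scale mixture approach. *Comput. Statist. Data Anal.* 103, 413–425.

## Appendix A: Preliminary lemmas

Positive constants $c,C$ may change from line to line. We write $V\prec W$ for the one-sided bound $V\le W\log^Cn$. Random inequalities are asserted with probability tending to one, simultaneously over the parameters in them. Let
$$\Lambda=\exp\{(\log\log n)^2\},$$
which is $n^{o(1)}$ and exceeds every fixed power of $\log n$. We also allow the floor $\ell_*=\exp(-\log^4n)$, for which $\bar a=1/2$.

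Let $p_0=p_{\theta_0}$ and $\mathcal Y=[-\log n,\log n]$. By (B1) and (B3), all $y_i$ lie in $\mathcal Y$. Let $\mathcal N$ be a small fixed closed ball about $(\alpha_0,\beta_0)$. Call $\theta$ *admissible* if $(\alpha,\beta)\in\mathcal N$ and all $G_k$ are supported on $[\ell,\infty)$. For an arbitrary fixed $m_0\ge3$, let
$$
\mathcal W=\{\theta\text{ admissible}:\mathcal L(\theta)\ge\mathcal L(\theta_0)-\log^{m_0}n\}.
$$
Put $h(\theta)^2=E\int(\sqrt{p_\theta}-\sqrt{p_0})^2dy$ and $\operatorname{Aff}(g)=E\int_{\mathcal Y}\sqrt{gp_0}\,dy$, where $E$ averages over $X$.

**Lemma 1.** *For admissible $\theta,\theta'$, $0\le\lambda\le n$ and $g=\{(1+\lambda)p_\theta-\lambda p_{\theta'}\}_+$,*
$$
\sum_i\log\frac{g}{p_0}(y_i\mid x_i)\le2n\{\operatorname{Aff}(g)-1\}+C\log^3(n/\ell).
$$
*In particular, $\mathcal L(\theta)-\mathcal L(\theta_0)\le-nh(\theta)^2+C\log^3(n/\ell)$.*

*Proof.* Each $f_G$ is entire. Its modulus is at most $e^2/\ell$ on the disc $|z|\le2\ell$ and on the sector $|\arg z|\le\pi/4$. The sector contains the disc with center $3r/2$ and radius $r$.

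So on $[0,\ell]$, and on each of $O(\log(n/\ell))$ dyadic intervals $[r,2r]$ covering $[\ell,2\log n]$, a Taylor polynomial of degree $O(\log(n/\ell))$ approximates $f_G$ within $n^{-6}$. Round its rescaled coefficients and $(\alpha,\beta,\lambda)$ to $O(\log(n/\ell))$ bits. This gives $\exp\{C\log^3(n/\ell)\}$ functions $\bar g$ such that each $g$ satisfies $g\le\bar g\le g+n^{-4}$ on $\mathcal Y$ for one of them.

The product of the variables $(\bar g/p_0)^{1/2}1_{\mathcal Y}$ over the sample has mean $\operatorname{Aff}(\bar g)^n\le e^{n(\operatorname{Aff}(\bar g)-1)}$. Also $\operatorname{Aff}(\bar g)\le\operatorname{Aff}(g)+o(1/n)$. Markov's inequality and a union bound give the first claim. For the second, use $\operatorname{Aff}(p_\theta)\le1-h(\theta)^2/2$. ∎

When an expert $k$ is fixed, write $f=f_{G_k}$, $w=w_{G_k}$ and $f_0=f_{G_{0k}}$.

**Lemma 2.** *If $\mathcal N$ is small enough, then on $\mathcal W$*
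$$\|(\alpha,\beta)-(\alpha_0,\beta_0)\|\prec n^{-1/2},\tag{A.1}$$
$$f(r)-f_0(0)\prec(nr)^{-1/2}\ \ (1/n\le r\le1),\qquad f(\tfrac12\log n)\prec n^{-1/2},\tag{A.2}$$
$$f_0(r)-f(r)\prec n^{-1/3}\ \ (r\in\mathbb R),\qquad|f(r)-f_0(r)|\prec n^{-1/3}\ \ (|r|\ge n^{-1/3}),\tag{A.3}$$
$$w(r)-C\prec n^{-1/2}|r|^{-5/2}\ \ (|r|\ge2/n).\tag{A.4}$$
*If $G_k$ is supported on $[s,\infty)$ with $s\ge2/n$, then (A.4) holds for all $r$ with $\max(|r|,s)$ in place of $|r|$.*

*Proof.* Lemma 1 gives $h(\theta)\prec n^{-1/2}$ on $\mathcal W$.

Consider the Gram matrix of the $K$ functions $\pi_k(X;\alpha)e^{itX^\top\beta_k}$. It is nonsingular for every real $t$, because the gating slopes are distinct. Because the expert slopes are distinct, the Riemann–Lebesgue lemma makes it tend to a positive diagonal matrix as $|t|\to\infty$, uniformly on $\mathcal N$. Its inverse is therefore uniformly bounded. With $\bar p=p_{(\alpha,\beta,G_0)}$, $d=p_\theta-\bar p$ and hats denoting Fourier transforms in $y$, we obtain
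$$
|\hat f(t)-\hat f_0(t)|\le C\,E|\hat d(t\mid X)|.\tag{A.5}
$$

Next consider the smooth map
$$(\alpha,\beta,\gamma)\mapsto\sum_k\pi_k(X;\alpha)e^{iX^\top\beta_k}\gamma_k\in L^2,\qquad\gamma\in\mathbb R^K.$$
At $\gamma_k=\hat f_{G_k}(1)>0$ its value is $\hat p_\theta(1\mid X)$, which is within $2h(\theta)$ of the true value. A null vector of its derivative at the truth satisfies
$$
\sum_k\pi_ke^{ix^\top\beta_{0k}}\{\dot\gamma_k+\gamma_{0k}(x^\top\dot\alpha_k-m(x)+ix^\top\dot\beta_k)\}=0,\qquad m(x)=\sum_j\pi_jx^\top\dot\alpha_j.
$$
By analyticity this holds for all covariate values. After clearing denominators, the $K$ terms are exponential polynomials whose exponents have different imaginary parts. Hence each brace vanishes.

The imaginary parts of the braces give $\dot\beta=0$. Dividing the real parts by $\gamma_{0k}$ and averaging with weights $\pi_k$ gives $\sum_k\pi_k\dot\gamma_k/\gamma_{0k}=0$. Thus $\dot\gamma=0$ by (B2), and then $\dot\alpha_k=\dot\alpha_K=0$. The map is therefore bi-Lipschitz near the truth. By (A.5), $\gamma$ is close to $\gamma_0$ when $\mathcal N$ is small. This proves (A.1).

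It follows that $h(\alpha,\beta,G_0)\prec n^{-1/2}$. Split $d=d_1+d_2$, where
$$d_1=2\sqrt{\bar p}(\sqrt{p_\theta}-\sqrt{\bar p}),\qquad d_2=(\sqrt{p_\theta}-\sqrt{\bar p})^2.$$
Since $\bar p$ is bounded, $E\|d_1\|_2\prec n^{-1/2}$ and $E\|d_2\|_1\prec n^{-1}$. The triangular density $\mathcal T_b$ on $[-b,b]$ has $\|\hat{\mathcal T}_b\|_2\le Cb^{-1/2}$ and $\|\hat{\mathcal T}_b\|_1\le C/b$. Fourier inversion and (A.5) give
$$
\|\mathcal T_b*(f-f_0)\|_\infty\prec(nb)^{-1/2}\qquad(1/n\le b\le1).
$$

As $f$ is symmetric and unimodal, $f(r)\ge\mathcal T_b*f(r+b)$ for $r\ge0$, and $f(r)\le\mathcal T_b*f(r-b)$ for $r\ge b$. The choices $b=r$, $b=1$ and $b=n^{-1/3}$ prove (A.2) and (A.3). The choice $b=r$ also gives $f_0(0)-Cr^2-f(r)\prec(nr)^{-1/2}$.

For $2/n\le r\le1$, (A.4) now follows from
$$\tfrac38r^2w(r)\le\log f(r/2)-\log f(r)$$
and $f(1)\ge c$. For $r>1$ it follows by monotonicity. Finally, if $G_k$ is supported on $[s,\infty)$, the definition of $w$ gives $w(0)\le e^{1/2}w(s)$. ∎

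By (4) and (A.1), a path started in $\mathcal W$ cannot reach the boundary of $\mathcal N$. **It therefore stays in $\mathcal W$ forever.**

Fix $k$. Let $\mathcal B$ be a ball about $\beta_{0k}$ of radius $n^{-1/2}\log^Cn$, with $C\ge2$ large enough to contain the coefficients $\beta_k$ of $\mathcal W$. For $b\in\mathcal B$, write $r_i=y_i-x_i^\top b$. Let $\mathcal X$ be the set of $x$ at which all true regression surfaces are at least $3n^{-1/3}$ apart. Then $P(X\notin\mathcal X)\le Cn^{-1/3}$.

The kernels and indicators summed below depend on finitely many real parameters and admit $n^{O(1)}$ brackets of negligible width. Bernstein's inequality thus holds uniformly: summands bounded by $B$, with second moment at most $V$, have centered sum $\prec\sqrt{nV}+B$ in absolute value. In particular, for $\Lambda/n\le r\le1$,
$$
\sum_i1\{|r_i|\le r\}\le Cnr,\qquad\sum_{i:x_i\in\mathcal X}x_ix_i^\top1\{|r_i|\le r\}\succeq cnrI.\tag{A.6}
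$$

Let $\bar\pi=E\pi_k(X;\alpha_0)$ and $\zeta(x)=\pi_k(x;\alpha_0)f_0(0)/p_0(x^\top\beta_{0k}\mid x)\in[c,1]$. The relative excess of residuals near zero is
$$
q_u(b)=\frac{\sum_i\zeta(x_i)\phi_u(y_i-x_i^\top b)}{n\bar\pi f_0(0)}-1,\qquad Z_u(b)=\sqrt{nu}\,q_u(b).
$$
Call $b$ **hot at $u$** if $Z_u(b)\ge1$. Call it **cold up to $s$** if $q_u(b)\le-n^{-0.3}$ for all $u\in[\ell,s]$.

We have
$$
\zeta(x)p_0(x^\top\beta_{0k}+r\mid x)=\pi_k(x;\alpha_0)f_0(0)\{1+O(|r|)\}.\tag{A.7}
$$
For $u\in\mathcal U=[\Lambda/n,\,n^{-1/3}/\Lambda]$ and $b\in\mathcal B$, it follows that $Z_u(b)$ has mean $o(1)$ and variance $\tau^2+o(1)$, for a constant $\tau>0$. Bernstein's inequality with $B=C/(\Lambda u)$ and $V=C/(\Lambda^2u)$ gives
$$
Z_u(b)-Z_u(b')=o(1)\qquad(u\in\mathcal U,\ b,b'\in\mathcal B,\ \|b-b'\|\le u/\Lambda).\tag{A.8}
$$

**Lemma 3.** *For $\theta\in\mathcal W$, let $r_i$ and $z_i$ be the residuals and posterior probabilities of expert $k$. There is $e_n\prec n^{-1/3}$ such that:*

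1. *$|n_k/(n\bar\pi)-1|\le e_n$.*
2. *If $|r_i|\le n^{-1/3}$, then $z_i/f(r_i)\le(1+e_n)\zeta(x_i)/f_0(0)$. If also $x_i\in\mathcal X$, then $z_i\ge(1-e_n)\zeta(x_i)$.*
3. *If $\beta_k$ is hot at $u\in\mathcal U$, then $n_k^{-1}\sum_iz_i\phi_u(r_i)\ge f_0(0)\{1+\tfrac34(nu)^{-1/2}\}$.*

*Proof.* By (A.6), all but $O(n^{2/3})$ observations have all $K$ absolute residuals above $n^{-1/3}$. For these, (A.1) and (A.3) give $|z_i-z_i^0|\prec n^{-1/3}/p_0(y_i\mid x_i)$, where $z_i^0$ is the true posterior probability. Since $Ez_i^0=\bar\pi$ and $E(1_{\mathcal Y}/p_0)=2\log n$, part 1 follows.

For part 2, note that $z_i/f(r_i)=\pi_k/p_\theta$ and apply the lower bound in (A.3) to every expert. Also, $z_i$ increases with $f(r_i)$ and decreases with the other expert densities. When $x_i\in\mathcal X$, the other absolute residuals exceed $n^{-1/3}$, so the two-sided bound in (A.3) applies to them.

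For part 3, the terms with $|r_i|>n^{-1/3}\ge\Lambda u$ are negligible. Bernstein's inequality gives
$$n^{-1}\sum_{x_i\notin\mathcal X}\phi_u(r_i)\prec n^{-1/3}+(nu)^{-1}.$$
This sum and $e_n$ are both $o((nu)^{-1/2})$ on $\mathcal U$. Now apply parts 1 and 2. ∎

## Appendix B: Proof of Theorem 1

Fix $k$ and put $\bar\ell=n^{-\bar a}$. For fixed $J$, let $u_j=\Lambda^{2+j/J}\bar\ell$, $1\le j\le J$. For $j<j'$, the covariance of $Z_{u_j}(\beta_{0k})$ and $Z_{u_{j'}}(\beta_{0k})$ is $O(\sqrt{u_j/u_{j'}})=o(1)$. By the Lindeberg theorem, these $J$ variables converge to independent $N(0,\tau^2)$ variables.

Since $J$ is arbitrary, with probability tending to one some $u\in[\Lambda^2\bar\ell,\Lambda^3\bar\ell]$ has $Z_u(\beta_{0k})\ge2$. This $u$ lies in $\mathcal U$ because $\bar a>1/3$. By (A.8), every point of $\mathcal B$ is hot at $u$.

Consider any iteration. Let $z_i,r_i$ be computed at $\theta^{(t)}\in\mathcal W$, and let $f,w$ belong to $\theta_{t,0}\in\mathcal W$. Put $\eta=(nu)^{-1/2}$ and $r_*=\Lambda/n$. By (2), monotonicity of $f$, Lemma 3 and (A.6),
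$$
f(r_*)\ge\frac1{n_k}\sum_{|r_i|\ge r_*}z_i\phi_u(r_i)\ge f_0(0)(1+\tfrac34\eta)-C\Lambda\eta^2.
$$
Here $\Lambda\eta\to0$. On the other hand, (A.2) gives $f(\Lambda u)\le f_0(0)+o(\eta)$. Therefore
$$
\int_{r_*}^{\Lambda u}rw(r)\,dr=\log\frac{f(r_*)}{f(\Lambda u)}\ge\frac\eta2.
$$
So some $r\in[r_*,\Lambda u]$ has $rw(r)\ge\eta/(2\Lambda u)$. Since $w$ is nonincreasing, Lemma 3 and (A.6) yield
$$
H_k\succeq w(r)\sum_{|r_i|\le r}z_ix_ix_i^\top\succeq cn\,rw(r)I\succeq\Lambda^{-6}n\kappa_nI.\tag{B.1}
$$
This holds simultaneously for all iterations and all starts in $\mathcal W$.

By Lemma 1, the total increase of $\mathcal L$ is $\prec1$. Summing (4) over $t$ gives
$$
\sum_{t\ge0}\|\beta^{(t+1)}-\beta^{(t)}\|^2\prec\frac{\Lambda^6}{n\kappa_n}.
$$
The Cauchy–Schwarz inequality proves the first claim. Every iteration before the last gains at least $\delta_n$, so the stopping time is $\prec1+1/\delta_n$. Substituting this bound, or the cap, proves the second claim. ∎

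## Appendix C: Proof of Theorem 2

Let $K=1$, $\theta\in\mathcal W$ and $M(r)=\sum_ix_ir_i1\{|r_i|\le r\}$. The density $f_0$ is symmetric and satisfies $|f_0(s+\xi)-f_0(s)|\le C|\xi|e^{-cs^2}$ for $|\xi|\le1$. These facts bound the mean of $M(r)$ uniformly over $\mathcal B$. Bernstein's inequality then gives, for $r\ge0$ and $R\ge1$,
$$
\|M(r)\|\prec\sqrt n\min(r,1)^{3/2}+n^{-1},\qquad\sup_{r\ge R}\|M(r)-M(R)\|\prec\sqrt n\,e^{-cR^2}+1.\tag{C.1}
$$
Summing over dyadic intervals and using (A.4), we get
$$
\int_s^\rho\|M\|\,d(-w)\prec\sqrt n\rho^{3/2}+1/s\qquad(2/n\le s\le\rho\le1).\tag{C.2}
$$
Both displays hold for every floor allowed in Appendix A. From now on, $a<1/2$.

**The score.** Take $\rho=n^{-\gamma}$ and $R=\sqrt{\gamma\log n}$, with a small $\gamma\in(0,a)$. Summation by parts gives
$$
S(\beta,G)=\int_0^\rho M\,d(-w)+\Big\{\int_\rho^RM\,d(-w)+w(R)M(R)\Big\}+\sum_{|r_i|>R}x_ir_iw(r_i).
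$$
The first term has norm $\prec\sqrt n\rho^{3/2}+1/\ell$. This follows from (C.2) on $[\ell,\rho]$, and from (C.1) and the bound on $w(0)$ on $[0,\ell]$.

On $[\rho/2,R+1]$ we have $f_0\ge n^{-C\gamma}$ and $|f-f_0|\prec n^{-1/3}$. Every Gaussian scale mixture satisfies $|f^{(j)}(r)|\le Cr^{-j-1}$ for $j\le3$. Finite differences with step $n^{-1/9}$ therefore bound the first two derivatives of $f-f_0$ by $n^{-1/9+C\gamma}$ on $[\rho,R]$. With $w_0=w_{G_0}$, it follows that
$$|w-w_0|+|w'-w_0'|\le n^{-1/9+C\gamma}\quad\text{on }[\rho,R].$$
For small $\gamma$, the term in braces is thus within $n^{1/2-c}$ of its value at $G_0$.

The last term has norm at most $w(R)\sup_{r\ge R}\|M(r)-M(R)\|\le n^{1/2-c}$. The first and last bounds also hold at $G_0$. Finally, expand $S(\beta,G_0)$ about $\beta_0$, using the polynomial growth of $\psi_0'$ and $\psi_0''$. With $A=n\mathcal I$, this gives
$$
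S(\beta,G)=A(\tilde\beta-\beta)+e,\qquad\|e\|\le n^{1/2-c}.\tag{C.3}
$$

**The weights.** Since $\psi_0'=w_0+rw_0'\le w_0$, we have $\int w_0f_0\ge\int\psi_0'f_0=\int\psi_0^2f_0$. Local uniform convergence of $w$ to $w_0$ on $(0,\infty)$ and the law of large numbers give $H\succeq\frac23A$. From (A.4) and (A.6),
$$\operatorname{tr}H-Cn\prec n^{1/2}\ell^{-3/2}.\tag{C.4}$$
Together with (B.1) when $a>1/3$, these bounds show that every iteration has $\lambda_{\min}(H)\ge\Lambda^{-6}n\kappa_n$ and $\lambda_{\max}(H)\prec n\kappa_n$.

**Contraction.** Put $g_t=A(\tilde\beta-\beta^{(t)})$ and $V_t=g_t^\top A^{-1}g_t$. Since $\Delta=H^{-1}(g_t+e)$ and $A\preceq\frac32H$,
$$
V_{t+1}-V_t=-2g_t^\top\Delta+\Delta^\top A\Delta\le-\tfrac14g_t^\top H^{-1}g_t+\tfrac52e^\top H^{-1}e\le-\frac{V_t}{\Lambda\kappa_n}+\frac{C\Lambda^6n^{-2c}}{\kappa_n}.
$$
Hence $V_T\le e^{-T/(\Lambda\kappa_n)}V_0+C\Lambda^7n^{-2c}$. As $V_0\prec1$, the first claim follows.

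The likelihood is bounded, so the algorithm stops. At its last iteration, (4) gives $\|S\|^2\le2\delta_n\lambda_{\max}(H)$. By (C.4), this is $o(n)$ under either condition on $\delta_n$. Then (C.3) and $H\succeq\frac23A$ place the last two iterates within $o(n^{-1/2})$ of $\tilde\beta$. ∎

## Appendix D: Proof of Theorem 3

The first lemma shows that a hot point has higher likelihood than a nearby cold point, once the scale distribution is refitted.

**Lemma 4.** *Let $\max(\ell,\Lambda/n)\le v\le s/\Lambda$ and $s\le n^{-1/2}$. There is a constant $c_0>0$ with the following property. Suppose that $\theta\in\mathcal W$, $\beta_k$ is cold up to $s$, $b$ is hot at $v$, and $\|b-\beta_k\|\le s/\Lambda$. Then replacing $(\beta_k,G_k)$ by $(b,G')$, for some $G'$ on $[\ell,\infty)$, raises $\mathcal L$ by at least $c_0$.*

*Proof.* **Step 1: remove the small scales.** Replace $G_k$ by a maximizer of $\mathcal L$ with all other parameters fixed. Then $\theta$ stays in $\mathcal W$, and (2) holds with the posterior probabilities of $\theta$ itself.

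Let $\ell\le\sigma\le s$. We have $\phi_\sigma(r)=2e^{-3r^2/(8\sigma^2)}\phi_{2\sigma}(r)$. By (2) at $2\sigma$, the residuals with $|r_i|>n^{-1/3}$ therefore contribute $o(1)$ to the left side of (2) at $\sigma$. By Lemma 3, the others contribute at most $(1+e_n)n\bar\pi(1-n^{-0.3})$. The total is less than $n_k$, so $G_k$ is supported on $[s,\infty)$.

**Step 2: move the coefficient.** Let $\theta'$ have $b$ in place of $\beta_k$, and put $\xi=p_{\theta'}/p_\theta-1$. By (A.4), for $y\in\mathcal Y$ and $r=y-x^\top\beta_k$,
$$
\Lambda|\xi|\prec s+n^{-1/2}s\max(|r|,s)^{-3/2}.
$$
Since $ns\ge\Lambda^2$, we get $\Lambda|\xi|=o(1)$. By (A.6), $\Lambda^2\sum_i\xi_i^2\prec1$.

Apply Lemma 1 to $g=(1+\Lambda)p_\theta-\Lambda p_{\theta'}=p_\theta(1-\Lambda\xi)$, which is positive on $\mathcal Y$. The shift changes the mass of $\mathcal Y$ only near its endpoints, so (A.2) gives
$$
E\int_{\mathcal Y}g\,dy-1\le Csf(\tfrac12\log n)\prec1/n.
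$$
By the Cauchy–Schwarz inequality, $\operatorname{Aff}(g)-1\prec1/n$. Since $\theta\in\mathcal W$, Lemma 1 yields $\sum_i\log(1-\Lambda\xi_i)\prec1$.

Now use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. It gives first $-\Lambda\sum_i\xi_i\prec1$, and then
$$\mathcal L(\theta')-\mathcal L(\theta)\ge\sum_i\xi_i-\sum_i\xi_i^2\ge-o(1).$$
Lemmas 2 and 3 thus apply to $\theta'$, with $m_0+1$ in place of $m_0$.

**Step 3: add an atom.** Compute $z_i,r_i$ at $\theta'$, and let $\xi_i'=z_i\{\phi_v(r_i)/f(0)-1\}$. From $\log\{f(0)/f(s)\}\le s^2w(0)/2$ and Lemma 2, we get $f(0)-f_0(0)\prec(ns)^{-1/2}$. Hence $f(0)\le f_0(0)+o((nv)^{-1/2})$. Lemma 3 and (A.6) give
$$\sum_i\xi_i'\ge c\sqrt{n/v},\qquad\sum_i\xi_i'^2\le Cn/v.$$
Let $G'$ be the mixture of $G_k$ and a point mass at $v$, with weights $1-\eta$ and $\eta$. The gain is at least $\sum_i\log(1+\eta\xi_i')$. Taking $\eta$ to be a small constant multiple of $\sqrt{v/n}$ bounds this below by a positive constant. ∎

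We next use Poisson approximation. The slab $|y-x^\top\beta_{0k}|\le n^{-1/3}$ has probability $\varrho=O(n^{-1/3})$. The total variation distance between $\operatorname{Bin}(n,\varrho)$ and $\operatorname{Poisson}(n\varrho)$ is at most $\varrho$ (Barbour and Hall, 1984). So, at a total cost of $o(1)$ in probability, the observations in the slab may be treated as a Poisson process.

Let $1/2<a<1$ and $s=\Lambda^2\ell$. For a constant $D>1$, call $b$ a **trap** if all points within distance $\ell$ of $b$ are hot at $\ell$, and all points at distance exactly $D\ell$ are cold up to $s$.

**Lemma 5.** *There is $D$ such that, for every $\epsilon>0$, each point of $\mathcal B$ is within $n^\epsilon\ell$ of a trap.*

*Proof.* We may assume $\epsilon<a-1/2$. Fix $b$ in the ball concentric with $\mathcal B$ of twice its radius, and put $s'=s\log n$. Let $\tilde Z_u$ be $Z_u$ with its sum restricted to $|y_i-x_i^\top b|\le s'$. For $u\le s$ and coefficients within $D\ell$ of $b$, the omitted terms are smaller than every power of $n$.

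Let $E_b$ be the event that $\tilde Z_\ell\ge2$ on the ball of radius $\ell$ about $b$, and $\tilde Z_u\le-1$ on the sphere of radius $D\ell$ for all $u\in[\ell,s]$. Since $(ns)^{-1/2}\ge n^{-1/4}$, this event makes $b$ a trap.

Define a Poisson law $Q$ by multiplying the intensity on $|r|\le s'$, where $r=y-x^\top b$, by $1+\chi(r)$. Here
$$
\chi(r)=\frac{B}{\sqrt{n\ell}}\chi_0(r/\ell),\qquad\chi_0(t)=C_1\phi(t)-(1+|t|)^{-1/2},\qquad B=(\log n)^{1/4}.
$$
As $a<1$, we have $\chi=o(1)$, and
$$
\mathrm{KL}(Q\|P)\le Cn\int_{-s'}^{s'}\chi^2\le CB^2\log(s'/\ell)=o(\log n).
$$

Write $u=\nu\ell$. By (A.7), the $Q$-mean of $\tilde Z_u(b+\ell\omega)$ is $B\sqrt\nu\,m(\omega,\nu)+o(1)$, where
$$
m(\omega,\nu)=E\{\pi_k(X;\alpha_0)(\phi_\nu*\chi_0)(X^\top\omega)\}/\bar\pi.
$$
Choose $C_1$ so large that $m(\omega,1)\ge1$ for $\|\omega\|\le1$.

If $\|\omega\|=D$, then (B1) implies that either $X^\top\omega$ has a density bounded by $C/D$, or $|X^\top\omega|\ge D/2$ surely. This bounds the contribution of $C_1\phi$, and Jensen's inequality bounds the other contribution. For $\nu\ge1$, with constants independent of $D$,
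$$
m(\omega,\nu)\le\frac{CC_1}{\nu+D}-\frac{c}{\sqrt{\nu+D}}.
$$
For a large fixed $D$, the $Q$-means on the sphere are therefore at most $-cB$.

On each dyadic range of $\nu$, regard the centered field as a function of $(\omega,\log\nu)$. Its derivatives of each fixed order have bounded $Q$-variance, since the corresponding derivatives of $\sqrt u\,\phi_u(r-\ell x^\top\omega)$ are bounded in $L^2(dr)$. By Sobolev embedding, its squared supremum has bounded expectation. There are $O(\log\Lambda)=o(B^2)$ ranges, so $Q(E_b)\to1$. The entropy inequality
$$
\log\frac1{P(E_b)}\le\frac{\mathrm{KL}(Q\|P)+\log2}{Q(E_b)}
$$
gives $P(E_b)\ge n^{-o(1)}$, uniformly in $b$.

Shifting the intercept by multiples of $3s'$ gives $n^{\epsilon-o(1)}$ independent events within distance $n^\epsilon\ell/2$ of any point of $\mathcal B$. All fail with probability at most $\exp(-n^{\epsilon/2})$. A union bound over a polynomial grid completes the proof. ∎

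*Proof of Theorem 3.* Take $\epsilon<a-1/2$. For each $k$, choose a trap $b_k^*$ for expert $k$ within $n^{\epsilon/2}\ell$ of $b_k$. Let $\mathcal C$ be the set of admissible $\theta$ with $\|\beta_k-b_k^*\|\le D\ell$ for all $k$.

A maximizer $\theta^*$ of $\mathcal L$ on $\mathcal C$ exists by compactness, because scales above the largest absolute residual are never useful. By (5), $\mathcal L(\theta^*)\ge\mathcal L(\theta_0)-O_P(\log^2n)$. Hence
$$\mathcal O=\{\theta\in\mathcal C:\mathcal L(\theta)>\mathcal L(\theta^*)-c_0\}\subset\mathcal W.$$

By (A.1), the points of $\mathcal O$ are warm starts and avoid the boundary of $\mathcal N$. By Lemma 4 with $v=\ell$, none has $\|\beta_k-b_k^*\|=D\ell$, since it could then be improved beyond $\mathcal L(\theta^*)$ within $\mathcal C$. So $\mathcal O$ is a neighborhood of $\theta^*$, with the weak topology on $G$, and $\theta^*$ is a local maximizer. By (4), a path started in $\mathcal O$ never leaves it. ∎

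## Appendix E: Proof of Theorem 4

First let the floor be $n^{-a}$ or $\ell_*$. By (5), every start in the theorem lies in $\mathcal W$ when paired with $G_0$. We may assume that $\epsilon$ is small.

**Step 1: all steps are short.** Put $\rho=n^{-1/2}$ and $N(r)=\#\{i:|r_i|\le r\}$. Then
$$
S=\int_0^\rho M\,d(-w)+\sum_ir_iw(\max(|r_i|,\rho)),\qquad H\ge\int_0^\rho N\,d(-w).
$$
For $r\le\rho$ we have $|M(r)|\prec n^{-3/4}N(r)$. This is trivial for $r\le n^{-3/4}$, and otherwise follows from (C.1) and (A.6). So the first term of $S$ is $\prec n^{-3/4}H$ in absolute value.

By (C.1), (C.2) and $w(1)\le C$, the second term is $\prec\sqrt n$ in absolute value. Since (B.1) gives $H\ge\Lambda^{-6}n^{5/4}$, every step satisfies
$$|\Delta|<d_n:=\Lambda^7n^{-3/4}.$$

**Step 2: barriers.** Let $v,s$ satisfy the conditions of Lemma 4. Suppose that an interval $J$ of length $d_n$ consists of points hot at $v$. Suppose that a point $b$ to its right is cold up to $s$ and lies within $s/\Lambda$ of all of $J$.

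A path starting to the left of $J$ cannot reach $b$. If it did, then by Step 1 an earlier iterate $\beta^{(t)}$ would lie in $J$. Since $K=1$, CM-step 1 attains $\max_G\mathcal L(\beta^{(t)},G)$, and the rest of the path has at least this likelihood. This contradicts Lemma 4, applied when the path is at $b$.

The mirror statement also holds. It remains to find barriers on both sides of every start.

**Step 3: barriers are frequent.** If $a<3/4$, then $\ell>d_n$, and the traps of Lemma 5 provide the barriers.

Otherwise, take $v=\Lambda d_n$, $s=\Lambda^3v$ and $s'=s\log n$, and use the Poisson approximation. By the central limit theorem, each fixed point has $Z_v\ge3$ with probability at least $c$. After truncating the kernels at $v\log n$, which has negligible effect, these events are independent for points $3v\log n$ apart. A union bound shows that every interval of length $\Lambda v$ in $\mathcal B$ contains a point with $Z_v\ge2$. By (A.8), all points within $d_n$ of it are hot.

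To find cold points, fix $b$ and let $N(r)$ count the observations within $r$ of $b$. Put
$$F(r)=P(|Y-b|\le r)\le2f_0(0)r,\qquad m=nF(s')=n^{1/4+o(1)}.$$
With probability at least $c$, we have $1\le N(s')\le m-2\sqrt m$. Given $N(s')=j$, the corresponding values $F(|y_i-b|)/F(s')$ are independent uniforms.

Daniels' (1945) theorem states that the empirical distribution function $F_j$ of $j\ge1$ independent uniforms satisfies
$$P\{F_j(t)\le\lambda t\text{ for all }t\in[0,1]\}=1-1/\lambda\qquad(\lambda\ge1).$$
Take $\lambda=(m-\sqrt m)/j$. Then, with unconditional probability at least $cm^{-1/2}$,
$$
N(r)\le(1-m^{-1/2})\,2nf_0(0)r\qquad\text{for all }r\le s'.\tag{E.1}
$$
Integrating (E.1) against $-\phi_u'(r)$ gives
$$\sum_{|y_i-b|\le s'}\phi_u(y_i-b)\le(1-m^{-1/2})nf_0(0).$$
For $u\le s$ the other observations are negligible, so $b$ is cold up to $s$.

An interval of length $n^{\epsilon/2-5/8}$ contains $n^{1/8+\epsilon/2-o(1)}$ disjoint windows of radius $s'$. Each satisfies (E.1) independently with probability at least $n^{-1/8-o(1)}$. By a union bound, every such interval in $\mathcal B$ contains a point satisfying (E.1). Hot intervals lie on both sides of this point within $s/\Lambda=\Lambda^2v$. Step 2 now proves the theorem for the floors $n^{-a}$ and $\ell_*$.

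**Step 4: no floor.** The unrestricted NPMLE puts no mass below the smallest absolute residual, since $\phi_\sigma(r)$ increases in $\sigma<|r|$. Let $t_*$ be the first time that an absolute residual is below $\ell_*$. The iterates through time $t_*$ form a run with floor $\ell_*$, so they obey the bound with $\epsilon/2$. If $t_*=\infty$, or if that residual is zero, we are done.

Otherwise, mix $G_0$ with an atom of mass $1/n$ at that absolute residual. The corresponding observation then has density at least $\phi(1)/(n\ell_*)$. By (5),
$$
\max_G\mathcal L(\beta^{(t_*)},G)\ge\mathcal L(\theta_0)+\tfrac12\log^4n.
$$
A point $b$ satisfying (E.1) has no observation within $c/n$. Lemma 1 with floor $n^{-2}$ therefore gives
$$\max_G\mathcal L(b,G)\le\mathcal L(\theta_0)+C\log^3n.$$
After time $t_*$, the path cannot reach such a point. These points lie within $n^{\epsilon/2-5/8}$ on both sides of $\beta^{(t_*)}$, which completes the proof. ∎
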